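# Identifiability via neural fields of localized stimuli from their after-images, for all but countably many couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural field model of Billock and Tsou's experiments studied by Tamekue, Prandi and Chitour, a stimulus confined to the fovea induces a peripheral after-image, given by the sign of the stationary activity. We ask how much of the stimulus can be read from this black-and-white picture. We take a difference-of-Gaussians kernel with real critical wavenumber, work in the contraction regime, and exclude countably many values of the coupling. For an increasing, nonlinear, real-analytic response function with positive slope at zero, the after-image beyond any given eccentricity determines the stimulus exactly. If the first nonlinear term has odd degree, we also assume that the ratio of the two variances is not a fraction with odd denominator. For response functions that are linear near zero, the after-image determines the firing rate up to a positive factor. When the after-image is asymptotically a tunnel, its colours along two rays suffice, provided that their angle is an irrational multiple of $\pi$. The proof rests on a unique continuation theorem at infinity, which needs no exceptional set of couplings.

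**MSC codes.** 92C20, 45Q05, 45G10, 35B60.

## 1. Introduction

Geometric illusions offer indirect access to the circuitry of the primary visual cortex (V1). Neural field equations [3], combined with the retino-cortical map, account for the funnels, tunnels and spirals seen without any stimulus [6, 8]. Nicks et al. [11] and Tamekue, Prandi and Chitour [13, 14] used such equations to describe illusions induced by a stimulus. These works go from the stimulus to the percept. This paper goes in the opposite direction.

### 1.1. Billock and Tsou's experiments and the inverse question

Billock and Tsou [4] reported that a funnel shown in the fovea induces illusory rings in the empty, flickering periphery. In [14], the experiment is modelled by a static input supported in half of V1. The after-image is black where the stationary activity is positive, and white elsewhere. The simulations there show nearly the same kind of picture for quite different funnels and response functions: straight parallel stripes in V1, hence concentric rings in the visual field.

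These pictures suggest that the cortex forgets the stimulus at a distance. We therefore ask:

> Can two different localized stimuli induce the same after-image in the unstimulated region?

### 1.2. Neural field model, strategy of study, and presentation of the results

We study the stationary states of the Amari-type equation $\partial_ta=-a+\mu\,\omega*f(a)+I$, that is, the solutions of
$$a=I+\mu\,\omega*f(a).\tag{SS}$$
The standing assumptions are given in Section 2. The kernel $\omega$ is a difference of Gaussians with real critical wavenumber, $f$ is non-decreasing and $C^2$ near $0$ with $f'(0)>0$, and $\mu$ is below the contraction threshold. The input is any bounded function on the visual field that vanishes beyond some eccentricity.

For all but countably many $\mu$, we prove the following.

- Suppose that $f$ is real-analytic and nonlinear. If its first nonlinear term has odd degree, suppose also that the ratio of the variances of $\omega$ is not a fraction with odd denominator. Then the after-image beyond any eccentricity determines the whole stimulus, including its contrast.
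- If $f$ is linear near $0$, the after-image determines $f(a)$ everywhere, up to a positive factor. This factor cannot be removed in general.
- In both cases, if the after-image is asymptotically a tunnel, it is enough to know infinitely many stripes on each of two rays whose angle is an irrational multiple of $\pi$.
- No sufficiently remote ring induced by a funnel is exactly circular.

Thus, for a tunnel, two sequences of radii measured far from the stimulus encode a two-dimensional image.

The proof has three ingredients. First, the difference of two stationary states is asymptotic to a sum of damped waves, unless their firing rates coincide. The main point here is to exclude super-exponential decay. Second, the complex exponents of these waves are rationally independent for most $\mu$, so one wave cannot vanish at the zeros of another. Third, the first nonlinear term of $f$ displaces the zeros by an amount that fixes the contrast.

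The closest results on the model are the residue expansions of the linear one-dimensional kernel in [13, 14] and in Bolelli and Prandi [5], for rational variance ratios. The inverse problems of Potthast and beim Graben [12] concern the kernel and use the values of the activity. Zero crossings are known to determine suitable band-pass or band-limited signals [7, 9], and suitable images when a family of scales is available [2, 15]. Here there is one kernel, the equation is nonlinear, and the zeros are observed only outside the support of the unknown. We know of no earlier uniqueness result in this setting.

Several techniques are borrowed. Reading an asymptotic expansion term by term on a zero set is the method of Allen and Kon [2]. Contour shifting for nonlocal equations is standard, see Mallet-Paret [10]. Weighted estimates on lines that avoid the spectrum are classical for differential equations on cylinders, see Agmon and Nirenberg [1].

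Section 2 fixes the model and Section 3 collects preliminary results. Section 4 proves unique continuation, and Section 5 answers the question above. Section 6 discusses the limits of the answer. Two technical lemmas are proved in Appendix A.

### 1.3. General notations

Let $\mathcal C=\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, with coordinates $(x,\theta)$. Functions on $\mathcal C$ are viewed as periodic functions on $\mathbb R^2$, and $*$ is convolution on $\mathbb R^2$. The Heaviside function is $H$. Identities between bounded functions hold almost everywhere. Estimates such as $u=O(e^{-\tau x})$ refer to $x\to+\infty$ and are uniform in $\theta$. For $\tau>0$, $\operatorname{Re}p>0$ and $n\in\mathbb Z$, we write
$$\|u\|_{(\tau)}=\|e^{\tau x}u\|_{L^2(\mathcal C)},\qquad \tilde u(p,n)=\frac1{2\pi}\int_{\mathcal C}e^{px-in\theta}u\,dx\,d\theta$$
whenever the integrals converge.

## 2. Assumptions on parameters and modeling of stimuli and after-images

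### 2.1. Assumptions on parameters

**Coupling kernel.** We take
$$\omega(y)=\frac{e^{-|y|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-\kappa\,\frac{e^{-|y|^2/2\sigma_2^2}}{2\pi\sigma_2^2},\qquad 0<\sigma_1<\sigma_2,\qquad \kappa\sigma_2^2\ge\sigma_1^2 .$$
The last condition says that the critical wavenumber $q_c$ of [14] is real.

**Response function.** A *response function* is a non-decreasing Lipschitz function $f:\mathbb R\to\mathbb R$ that is $C^2$ near $0$, with $f(0)=0$ and $\alpha:=f'(0)>0$. Such a function vanishes only at $0$.

An integer $r\ge2$ is *admissible* if it is even, or if no odd multiple of $\sigma_1^2/\sigma_2^2$ is an integer. The simulations of [14] have $\sigma_1^2/\sigma_2^2=1/2$, for which every $r$ is admissible. Two classes of response functions will be used:

- **(L)** $f(s)=\alpha s$ near $0$.
- **(NL)** $f(s)=\alpha s+\alpha_rs^r+O(|s|^{r+1})$ as $s\to0$, with $\alpha_r\ne0$ and $r$ admissible.

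Class (L) contains the functions $f_{m,\alpha}(s)=\max(-m,\min(1,\alpha s))$ of [14] for $0<m\le\infty$. When every $r$ is admissible, class (NL) contains all nonlinear real-analytic response functions, such as $\tanh$ and the shifted logistic sigmoids. The rectifier $f_{0,\alpha}$ is not covered.

**Intra-neural connectivity.** For every response function considered, we assume
$$0<\mu<\mu_0:=\big(\|f'\|_\infty\|\omega\|_1\big)^{-1}.$$
We put $T=1/(\mu\alpha)$, so that $T>\|\omega\|_1$.

### 2.2. Stimuli and after-images

The retino-cortical map sends the point $e^{x+i\theta}$ of the visual field to $(x,\theta)\in\mathcal C$. We call the line $\mathbb R\times\{\theta\}$ the *ray* $\theta$. Any other angular period reduces to $2\pi$ by a dilation, which preserves $\kappa$ and $\sigma_1/\sigma_2$.

An input $I\in L^\infty(\mathcal C)$ is *localized* if it vanishes for $x>x_0$, for some $x_0$. The foveal funnels are
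$$I_F=\varrho\cos(n_F\theta)H(x_0-x),\qquad \varrho>0,\quad n_F\in\{1,2,\dots\}.$$
Peripheral stimuli are treated by the change $x\mapsto-x$. For them, the after-image is observed in an arbitrarily small neighbourhood of the fixation point.

**Definition 1.** The *after-image* of a stationary state $a$ is the set $\{a>0\}$. A *stripe* of $a$ on the ray $\theta$ is a bounded interval $(y,y')$, with $y>x_0$, on which $a(\cdot,\theta)$ is positive and at whose endpoints it vanishes. Two states *agree on the ray* $\theta$ if they have common stripes $(y_k,y_k')$ on it with $y_k\to+\infty$.

## 3. Preliminary results on the stationary equation

**Lemma 3.1.** *For a localized input $I$, equation (SS) has a unique bounded solution $a_I$. The function $a_I-I$ is smooth, and $a_I=O(e^{-\delta x})$ for some $\delta>0$. Moreover, $f(a_I)=0$ only if $I=0$.*

*Proof.* Choose $\delta>0$ with $\mu\|f'\|_\infty\int|\omega(y)|e^{\delta|y_1|}dy<1$. The weight $\rho(x)=\min(1,e^{-\delta x})$ satisfies $\rho(x-y_1)\le\rho(x)e^{\delta|y_1|}$. Hence the right-hand side of (SS) is a contraction both for $\|a\|_\infty$ and for $\|a/\rho\|_\infty$. Smoothness comes from that of $\omega$. If $f(a_I)=0$, then $a_I=0$, and so $I=0$. ∎

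Put $\beta_1=\sigma_1^2/2$, $\beta_2=\sigma_2^2/2$, $\beta_0=\beta_2-\beta_1$, and
$$W(z)=e^{\beta_1z}-\kappa e^{\beta_2z},\qquad D(z)=1-W(z)/T .$$
A Gaussian integration gives
$$\omega*e^{-px+in\theta}=W(p^2-n^2)\,e^{-px+in\theta}.\tag{3.1}$$
On the real axis, $W$ attains its maximum $T_c>0$ at $z_c=\beta_0^{-1}\log(\beta_1/\kappa\beta_2)\le0$. Taking $p=i\sqrt{-z_c}$ and $n=0$ in (3.1) shows that $T_c\le\|\omega\|_1<T$.

The next lemma is proved in Appendix A.1.

**Lemma 3.2.** *Let $T>T_c$ and $Z_T=\{z\in\mathbb C: W(z)=T\}$.*

1. *The roots in $Z_T$ are simple and non-real, and their real parts are bounded. At most $C(1+R)$ of them have modulus at most $R$.*
2. *For $z\notin Z_T$,*
$$\frac{1+|W(z)|}{|D(z)|}\le \frac{C}{\min(1,\operatorname{dist}(z,Z_T))}.$$
3. *Each root extends to a real-analytic branch $z(T)$ on $(T_c,\infty)$. Put $\Lambda=\beta_2^{-1}\log(T/\kappa)$. There is an odd integer $\ell$ such that, as $T\to\infty$,*
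$$\beta_2z(T)=\beta_2\Lambda+i\pi\ell+\kappa^{-1}e^{-\beta_0\Lambda-i\pi\ell\beta_0/\beta_2}+O(e^{-2\beta_0\Lambda}).\tag{3.2}$$
*Distinct branches have distinct values of $\ell$.*

A *mode* is a pair $j=(z,n)$ with $z\in Z_T$, $\operatorname{Im}z>0$ and $n\in\{0,1,2,\dots\}$. Its exponent is
$$p_j=\sqrt{z+n^2}=\gamma_j+iq_j,\qquad\gamma_j,q_j>0,$$
and $\gamma_j$ is its *rate*. Let $E_n$ be the complex span of $e^{in\theta}$ and $e^{-in\theta}$. A *wave* of mode $j$ is a function $\operatorname{Re}(e^{-p_jx}\phi(\theta))$ with $\phi\in E_n$.

If $\gamma_j\le\tau$, then $q_j^2+n^2=\gamma_j^2-\operatorname{Re}z\le\tau^2+C$, and so $|z|\le C(1+\tau)^2$. By Lemma 3.2(1),
$$\#\{j:\gamma_j\le\tau\}\le C(1+\tau)^3.\tag{3.3}$$

**Proposition 3.3.** *Let $v\in L^\infty(\mathcal C)$ be real, with $v=O(e^{-\delta x})$ for some $\delta>0$. Put*
$$w=\mu\,\omega*v,\qquad h=v-\alpha w,\tag{3.4}$$
*and suppose that $h=O(e^{-\tau'x})$. If $\tau\in(0,\tau')$ is not a rate, then there are waves such that*
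$$w=\sum_{\gamma_j<\tau}\operatorname{Re}\big(e^{-p_jx}\phi_j(\theta)\big)+O(e^{-\tau x}).$$
*The $x$-derivative of the remainder is also $O(e^{-\tau x})$.*

*Proof.* Take $\tau_0>0$ smaller than $\delta$, $\tau$ and every rate. On $\operatorname{Re}p=\tau_0$ we have
$$\tilde w=\mu W(p^2-n^2)\,\tilde v,\qquad \tilde h=D(p^2-n^2)\,\tilde v.\tag{3.5}$$
Fourier inversion gives
$$w(x,\theta)=\frac\mu{2\pi i}\sum_{n\in\mathbb Z}\int_{\operatorname{Re}p=\tau_0}e^{-px+in\theta}\,\frac{W(p^2-n^2)}{D(p^2-n^2)}\,\tilde h(p,n)\,dp .$$
On the strip $\tau_0\le\operatorname{Re}p\le\tau$, the functions $\tilde h(\cdot,n)$ are holomorphic and uniformly bounded, and
$$|W(p^2-n^2)|\le Ce^{-\beta_1(|\operatorname{Im}p|^2+n^2)}.$$
In particular $|D|\ge1/2$ outside a bounded set of pairs $(p,n)$. We may therefore move each contour to $\operatorname{Re}p=\tau$. There the sum of the integrals and its $x$-derivative are $O(e^{-\tau x})$. The poles crossed are the $p_j$ and $\bar p_j$ with $\gamma_j<\tau$, and they are at most simple by Lemma 3.2(1). Taking the real part of the sum of their residues gives the waves. ∎

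## 4. On the activity far from the stimulus

The results of this section hold for every $\mu<\mu_0$.

**Theorem 4.1** (Unique continuation at infinity). *Let $v\in L^\infty(\mathcal C)$ be real and nonzero, and define $w,h$ by (3.4). Suppose that, for some $\delta>0$,*
$$v=O(e^{-\delta x})\qquad\text{and}\qquad|h|\le Ce^{-\delta x}|w|\quad\text{for large }x.\tag{4.1}$$
*Then there are $\gamma,\varepsilon>0$ and waves of rate $\gamma$, not all zero, such that*
$$w=\sum_{\gamma_j=\gamma}\operatorname{Re}\big(e^{-p_jx}\phi_j(\theta)\big)+O(e^{-(\gamma+\varepsilon)x}).$$
*The $x$-derivative of the remainder obeys the same bound.*

Hypothesis (4.1) concerns only large $x$, whereas $v\neq0$ refers to the whole cylinder. This is what lets us see inside the stimulated region. We begin with a weighted estimate.

**Lemma 4.2.** *For each integer $N\ge2$ there is $\tau_N\in[N,N+1]$ with the following property. If $v$ is bounded and decays faster than every exponential as $x\to+\infty$, then*
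$$\|v\|_{(\tau_N)}+\|w\|_{(\tau_N)}\le CN^2\|h\|_{(\tau_N)},$$
*where $C$ is independent of $N$ and $v$.*

*Proof.* By (3.3), we can choose $\tau_N$ at distance at least $C^{-1}N^{-3}$ from every rate. Let $\operatorname{Re}p=\tau_N$, $n\in\mathbb Z$ and $z\in Z_T$. Write $z+n^2=p_*^2$ with $\operatorname{Re}p_*>0$. Since $Z_T$ is invariant under conjugation, $\operatorname{Re}p_*$ is a rate. Hence
$$|p^2-n^2-z|=|p-p_*|\,|p+p_*|\ge C^{-1}N^{-2}.$$
The claim follows from (3.5), Lemma 3.2(2) and Plancherel's theorem. ∎

**Lemma 4.3.** *Let $v\in L^\infty(\mathcal C)$ satisfy (4.1). If $w$ decays faster than every exponential, then $v=0$.*

*Proof.* By (4.1), $h$ and $v$ also decay faster than every exponential. For large $X$, split the norm of the bounded function $h$ at $x=X$:
$$\|h\|_{(\tau_N)}\le Ce^{\tau_NX}+Ce^{-\delta X}\|w\|_{(\tau_N)}.$$
Take $X=3\delta^{-1}\log N$. For large $N$, the last term is absorbed in Lemma 4.2, and we obtain
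$$\|v\|_{(\tau_N)}+\|w\|_{(\tau_N)}\le e^{CN\log N}.$$
Given $\tau\ge1$, use the least such $N$ with $N\ge\tau+1$. The Cauchy–Schwarz inequality on $\{x>0\}$ and boundedness on $\{x<0\}$ give
$$|\tilde v(p,n)|+|\tilde w(p,n)|\le e^{C\tau\log(1+\tau)},\qquad\operatorname{Re}p=\tau\ge1.\tag{4.2}$$

Fix $n$ and put $F=\tilde v(\cdot,n)$, which is holomorphic for $\operatorname{Re}p>0$. For real $p\to+\infty$ we have $|W(p^2-n^2)|\sim\kappa e^{\beta_2(p^2-n^2)}$. So (3.5) and (4.2) give $|F(p)|\le e^{-\beta_2p^2/2}$ for large real $p$.

For $\lambda>0$, the function $e^{\lambda(p-1)}F(p)$ is therefore bounded on $[1,\infty)$ and on the line $\operatorname{Re}p=1$. By (4.2), it is $O(e^{|p|^{3/2}})$ for $\operatorname{Re}p\ge1$. The Phragmén–Lindelöf theorem, applied in each of the two quadrants, shows that it is bounded in this half-plane. The maximum principle for bounded functions in a half-plane then gives
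$$|F(p)|\le e^{-\lambda(\operatorname{Re}p-1)}\sup_{\operatorname{Re}s=1}|F(s)|.$$
Letting $\lambda\to\infty$ yields $F=0$. Since $n$ is arbitrary, $v=0$. ∎

*Proof of Theorem 4.1.* Let $\tau_*$ be the supremum of all $\tau$ with $w=O(e^{-\tau x})$. Then $\tau_*\ge\delta$, and $\tau_*<\infty$ by Lemma 4.3. By (4.1), $h=O(e^{-\tau'x})$ for some $\tau'>\tau_*$. Apply Proposition 3.3 with some $\tau\in(\tau_*,\tau')$. Since $\tau>\tau_*$, the expansion contains a nonzero wave. Take for $\gamma$ the least rate of such a wave. ∎

For a localized input $I\ne0$, the theorem applies to $v=f(a_I)$. Indeed, for large $x$ we have $w=a_I$ and $|h|\le Ca_I^2$.

**Corollary 4.4.** *Every nonzero localized input induces arbitrarily remote stripes on all but finitely many rays.*

*Proof.* Distinct modes of rate $\gamma$ have distinct pairs $(q_j,n)$. So, for all but finitely many $\theta$, the sum $\sum_{\gamma_j=\gamma}\operatorname{Re}(e^{-iq_jx}\phi_j(\theta))$ is a nonzero trigonometric polynomial in $x$ with mean zero. By almost periodicity, its upper limit at $+\infty$ is positive and its lower limit is negative. ∎

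## 5. On the information contained in the after-image

### 5.1. Identifiability of the firing rate

Let $j=(z,n)$ be a mode and $r\ge2$ an integer. For $0\le\nu\le r$, put $s_\nu=r\gamma_j+i(r-2\nu)q_j$, and define
$$S_1=\sum_{\nu=0}^r\frac{(-1)^\nu\binom r\nu}{D\big(s_\nu^2-(r-2\nu)^2n^2\big)},\qquad S_2=\sum_{\nu=0}^r\frac{(-1)^\nu\binom r\nu}{D\big(s_\nu^2-r^2n^2\big)} .$$
These sums measure how the nonlinearity displaces the zeros. The next lemma is proved in Appendix A.2.

**Lemma 5.1.** *There is a countable set $\mathcal E\subset(T_c,\infty)$, depending only on $\omega$, such that the following hold for $T\notin\mathcal E$.*

1. *The numbers $\gamma_j$ and $q_j$, taken over all modes, are linearly independent over $\mathbb Q$.*
2. *For every mode and every admissible $r$, the sums $S_1$ and $S_2$ are defined and nonzero.*

We assume $T\notin\mathcal E$ throughout the rest of this section. Distinct modes then have distinct rates, so the sum in Theorem 4.1 consists of a single wave. We call a nonzero wave that approximates a function in the sense of that theorem its *leading wave*.

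A state is *tunnel-like* if the mode of its leading wave has $n=0$. Its after-image is then asymptotic to vertical stripes in V1, as the simulations of [14] appear to show for funnel inputs. If instead $n\geq1$, the rotation by $\pi/n$ reverses the sign of the leading wave.

**Theorem 5.2.** *Let $f$ and $g$ be response functions that coincide near $0$, with $\mu<\mu_0$ for both and $T\notin\mathcal E$. Let $I,J$ be nonzero localized inputs, and let $a,b$ be the stationary states for $(f,I)$ and $(g,J)$. Assume one of the following:*

- **(A)** *$a$ and $b$ agree on a dense set of rays.*
- **(B)** *$a$ is tunnel-like, and $a$ and $b$ agree on two rays $\theta_1,\theta_2$ with $(\theta_1-\theta_2)/\pi\notin\mathbb Q$.*

*Then the leading wave of $b$ is $c$ times that of $a$, for some $c>0$. Moreover:*

1. *If $c=1$, or if $f$ satisfies (L), then $g(b)=c\,f(a)$ on the whole of $\mathcal C$.*
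2. *If $f$ satisfies (NL), then $c=1$.*

By Corollary 4.4 and continuity, (A) holds whenever the two after-images coincide on some region $\{x>X\}$. The same corollary distinguishes the zero input from all others.

**Lemma 5.3.** *Let $a$ have leading wave $\operatorname{Re}(e^{-p_jx}\phi)$, and let $\phi(\theta)\ne0$. Let $(y_k,y_k')$ be stripes of $a$ on the ray $\theta$, with $y_k\to\infty$.*

1. *We have $y_k'-y_k\to\pi/q_j$ and $e^{-iq_jy_k}\phi(\theta)\to i|\phi(\theta)|$.*
2. *Let $j'\ne j$ and $\chi\in\mathbb C$. If $\operatorname{Re}(e^{-iq_{j'}x}\chi)\to0$ along both $(y_k)$ and $(y_k')$, then $\chi=0$.*

*Proof.* The function $e^{\gamma_jx}a(x,\theta)-|\phi(\theta)|\cos(q_jx-\arg\phi(\theta))$ and its derivative tend to $0$. Thus the remote zeros of $a(\cdot,\theta)$ are simple, approach those of the cosine, and occur once near each of them. Since $y_k$ is an upward crossing, (1) follows.

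For (2), put $\chi_k=e^{-iq_{j'}y_k}\chi$. Both $\operatorname{Re}\chi_k$ and $\operatorname{Re}(e^{-i\pi q_{j'}/q_j}\chi_k)$ tend to $0$. These two real linear forms are independent, because $q_{j'}/q_j\notin\mathbb Z$. Hence $|\chi|=|\chi_k|\to0$. ∎

*Proof of Theorem 5.2.* Let $u=\operatorname{Re}(e^{-px}\phi)$ be the leading wave of $a$, with mode $j=(z,n)$ and $p=\gamma+iq$. Let $\Theta$ be the set of rays on which $a$ and $b$ agree and $\phi\ne0$. Then:

$(\ast)$ For every $n'\ge0$, an element of $E_{n'}$ that vanishes on $\Theta$ is zero.

Under (A), this holds because $\Theta$ is dense. Under (B), $\phi$ is constant, so $\theta_1,\theta_2\in\Theta$, and $\sin n'(\theta_1-\theta_2)\ne0$ for $n'\ge1$.

*Step 1: the leading waves are proportional.* Let $\operatorname{Re}(e^{-p_{j'}x}\psi)$ be the leading wave of $b$. The function $b$ vanishes at the endpoints of the common stripes. If $j'\ne j$, Lemma 5.3(2) gives $\psi=0$ on $\Theta$, contrary to $(\ast)$. Thus $j'=j$.

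Lemma 5.3(1), applied to $a$ and to $b$, now gives $\psi/\phi\ge0$ on $\Theta$. Suppose that $\phi$ and $\psi$ are linearly independent. Then $n\ge1$, so (A) holds, and $\psi/\phi$ is a nonconstant Möbius function of $e^{2in\theta}$. By density, this Möbius map sends the unit circle into $[0,\infty]$. That is impossible, since $[0,\infty]$ contains no circle of the Riemann sphere. Hence $\psi=c\phi$ with $c>0$.

*Step 2: proof of (1).* Put $v=g(b)-cf(a)$, and define $w,h$ by (3.4). Write $\mathcal N(s)=f(s)-\alpha s$. For large $x$,
$$w=b-ca=o(e^{-\gamma x}),\qquad h=\mathcal N(b)-c\,\mathcal N(a).\tag{5.1}$$
We claim that *$w$ has no leading wave*. By (5.1), such a wave would have a mode different from $j$. Since $w$ vanishes at the endpoints of the common stripes, Lemma 5.3(2) and $(\ast)$ would force it to be zero.

Under (L), $h=0$ for large $x$. If $c=1$, then $|h|\le C(|a|+|b|)|w|$ for large $x$. In both cases (4.1) holds by Lemma 3.1. Theorem 4.1 and the claim give $v=0$.

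*Step 3: proof of (2).* Put $K=\alpha_r(c^r-c)$. By (5.1) and (NL), for some $\varepsilon>0$,
$$h=Ku^r+O(e^{-(r\gamma+\varepsilon)x}),\qquad u^r=2^{-r}\sum_{\nu=0}^r\binom r\nu e^{-s_\nu x}\phi^{r-\nu}\bar\phi^{\nu}.$$
By Lemma 5.1(1), $r\gamma$ is not a rate. Hence $D(s_\nu^2-n'^2)\ne0$ for all $n'\in\mathbb Z$. Let $R_\nu$ be the Fourier multiplier $e^{in'\theta}\mapsto e^{in'\theta}/D(s_\nu^2-n'^2)$, and put
$$v_*=2^{-r}\sum_{\nu=0}^r\binom r\nu e^{-s_\nu x}R_\nu\big[\phi^{r-\nu}\bar\phi^\nu\big],\qquad w_*=\mu\,\omega*v_* .$$
These functions are real, and $v_*-\alpha w_*=u^r$ by (3.1).

The difference $\mu\,\omega*(H(x)v_*)-w_*$ and its $x$-derivative decay faster than every exponential. So Proposition 3.3 applies to the bounded function $v-KH(x)v_*$, with $\tau'=r\gamma+\varepsilon$. For $\tau$ slightly larger than $r\gamma$, it gives
$$w=\sum_{\gamma_{j'}<r\gamma}\operatorname{Re}\big(e^{-p_{j'}x}\chi_{j'}\big)+Kw_*+O(e^{-\tau x}).$$
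All the $\chi_{j'}$ vanish, since $w$ has no leading wave.

Suppose that $K\ne0$. Fix $\theta\in\Theta$, with common stripes $(y_k,y'_k)$. Since $w(y_k,\theta)=0$, we get $e^{r\gamma y_k}w_*(y_k,\theta)\to0$. Also $e^{\gamma y_k}u(y_k,\theta)\to0$, and therefore $e^{r\gamma y_k}v_*(y_k,\theta)\to0$. By Lemma 5.3(1), $e^{-iqy_k}\to i\bar\phi(\theta)/|\phi(\theta)|$. Substituting this in the definition of $v_*$ gives
$$\sum_{\nu=0}^r(-1)^\nu\binom r\nu\,\bar\phi^{\,r-\nu}\phi^{\nu}\,R_\nu\big[\phi^{r-\nu}\bar\phi^\nu\big]=0\qquad\text{on }\Theta.\tag{5.2}$$

If $\phi$ is a multiple of $e^{in\theta}$ or of $e^{-in\theta}$, which includes the case $n=0$, the left-hand side equals $|\phi|^{2r}S_1$. Otherwise $n\ge1$ and $\phi=\phi_+e^{in\theta}+\phi_-e^{-in\theta}$ with $\phi_+\phi_-\ne0$. Then (A) holds, so (5.2) extends to all $\theta$. Its coefficient of $e^{2irn\theta}$ is $(\phi_+\overline{\phi_-})^rS_2$. Both cases contradict Lemma 5.1(2). Thus $K=0$, and $c=1$. ∎

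### 5.2. Identifiability of the stimulus

**Corollary 5.4.** *Let $f$ be a response function, with $\mu<\mu_0$ and $T\notin\mathcal E$. Let $I,J$ be nonzero localized inputs whose after-images coincide on some region $\{x>X\}$, or more generally whose states satisfy (A) or (B).*

1. *If $f$ is strictly increasing and satisfies (NL), then $J=I$.*
2. *If $f$ is linear, then $J=cI$ for some $c>0$.*
3. *If $f=f_{m,\alpha}$ with $0<m\le\infty$, then $f(a_J)=cf(a_I)$ for some $c>0$. If both states saturate $f$ on sets of positive measure, then $c=1$, and $J=I$ wherever $-m<\alpha a_I<1$.*

*Proof.* Theorem 5.2 gives $f(a_J)=cf(a_I)$, and hence $a_J-J=c(a_I-I)$. Items (1) and (2) follow by inverting $f$. In (3), $cf(a_I)$ must lie in the range of $f$, so saturation of $a_I$ forces $c\le1$. By symmetry $c\ge1$. Finally, $a_J=a_I$ wherever $-m<\alpha a_I<1$. ∎

**Remark 5.5.** The ambiguities in (3) are real. Increasing $I$ on the set $\{\alpha a_I\ge1\}$ leaves $f(a_I)$ unchanged. For $0<c\le1$, the input $J=c\,(f(a_I)/\alpha-\mu\,\omega*f(a_I))$ is localized and satisfies $a_J=cf(a_I)/\alpha$.

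### 5.3. Consequences for Billock and Tsou's funnel

Symmetries of the input pass to the after-image [13, Appendix A]. Here is a converse at the level of the firing rate.

**Corollary 5.6.** *Let $f$ be any response function, with $\mu<\mu_0$ and $T\notin\mathcal E$, and let $I\ne0$ be localized. Let $\Sigma$ be a rotation or reflection of the variable $\theta$. If $a_I$ and $a_I\circ\Sigma$ agree on a dense set of rays, then $f(a_I)\circ\Sigma=f(a_I)$.*

*In particular, for $I=I_F$, no sufficiently remote interval is a stripe on every ray. The remote rings are thus never exact annuli centred at the fovea.*

*Proof.* The function $a_I\circ\Sigma$ is the state for $I\circ\Sigma$. Theorem 5.2 gives $\phi\circ\Sigma=c\phi$. Comparing supremum norms yields $c=1$, and the first claim follows.

If the second claim failed, $f(a_I)$ would be independent of $\theta$, and so would $w=\mu\,\omega*f(a_I)$. Evaluating $f(a_I)=f(I_F+w)$ where $\cos n_F\theta=0$ gives $f(a_I)=f(w)$. Then $w$ solves (SS) with zero input, so $w=0$ and $f(a_I)=0$. This contradicts Lemma 3.1. ∎

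A known funnel also identifies the response function away from the origin.

**Corollary 5.7.** *In Theorem 5.2, let $I=J=I_F$, and let $f$ satisfy (L) or (NL). Then $a=b$, and $f=g$ on the essential range of $a$. In particular, if $f=f_{m,\alpha}$, $g=f_{m',\alpha}$ and $\operatorname{ess\,inf}a<-m/\alpha$, then $m=m'$.*

*Proof.* We have $g(b)=cf(a)$, so $b-ca=(1-c)I_F$. It suffices to show that $c=1$ under (L).

We first show that $a$ has a zero in $\{x<x_0\}$, where it is continuous. Otherwise it has constant sign there. Let $A(x)$ be the mean of $|a(x,\cdot)|$. Since $I_F$ has angular mean zero, (SS) gives
$$A(x)\le\mu\|f'\|_\infty\int|\omega(y)|\,A(x-y_1)\,dy,\qquad x<x_0 .$$
Taking upper limits and using $\mu<\mu_0$, we get $A(x)\to0$ as $x\to-\infty$. By (SS), the mean of $|I_F(x,\cdot)|$ then tends to $0$, which is false.

Near a zero of $a$ in $\{x<x_0\}$, the identity $g(b)=cf(a)$ forces $b$ to be small as well. By (L), $b=ca$ there. Thus $(1-c)I_F$ vanishes on a nonempty open subset of $\{x<x_0\}$, and $c=1$. ∎

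## 6. Concluding remarks and discussion

Under the hypotheses of Theorem 5.2, the after-image retains the firing pattern of the stimulated region, up to at most one factor. The information lies in exponentially small displacements of the stripes, and recurrence is what carries it outward. Indeed, for $I\ge0$ the feedforward response $\omega*I$ is nonpositive for large $x$, because $\omega<0$ outside a disc. Its remote picture is then the same for all such inputs.

The data in (B) cannot be reduced much. One ray does not distinguish $I$ from its mirror image about that ray. For linear $f$, two rays with $\sin n(\theta_1-\theta_2)=0$ do not detect the added input $\sin(n(\theta-\theta_1))H(-x)$.

Bounded segments of the two rays do not suffice either, for linear $f$. Far enough out, $a_I$ has finitely many zeros on such segments, all simple. Among the inputs $I'$ supported in $\{x\le x_0\}$, those whose states vanish at these zeros form a subspace of finite codimension. For each of them, $I+\varepsilon I'$ has the same colours as $I$ on the segments when $\varepsilon$ is small.

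Our results concern exact data. We prove no stability estimate, and we make no claim about what a human observer can discriminate.

The set $\mathcal E$ can be nonempty. For $\kappa=1$, $\sigma_2^2=2\sigma_1^2$ and $T=1$, the normalization of [14, Section 4.1], both $i\pi/(3\beta_1)$ and $25i\pi/(3\beta_1)$ are roots, and their exponents for $n=0$ have ratio $5$. Section 4 applies at this value, but Section 5 does not. We do not know whether uniqueness actually fails at any $T\in\mathcal E$, or whether the admissibility condition in (NL) is necessary.

## Appendix A. Complementary results

### A.1. Proof of Lemma 3.2

Put $U=\kappa e^{\beta_0z}$. Then
$$|W|=|U/\kappa|^{\beta_1/\beta_0}|1-U|,\qquad \frac{W'}W=\frac{\beta_1-\beta_2U}{1-U}.$$
The first expression is continuous in $U$ and equals $T_c$ at $U=\beta_1/\beta_2$. Fix $T_1>T_c$. On the set $\{|W|\ge T_1\}$, the variable $U$ stays away from $\beta_1/\beta_2$. Hence $|W'/W|$, and therefore $|W'|$, is bounded below there.

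Consequently, a segment $\zeta(s)$ contained in $\{|\zeta|\ge T_1\}$ lifts under $W$ from any preimage of its starting point. The lift solves $\dot z=\dot\zeta/W'(z)$, and its length is at most $C$ times that of the segment.

The lower bound on $W'$ shows that the roots are simple. They are non-real because $W\le T_c$ on $\mathbb R$. Their real parts are bounded because $|W|$ tends uniformly to $0$ as $\operatorname{Re}z\to-\infty$ and to $\infty$ as $\operatorname{Re}z\to+\infty$. Since $D$ has exponential type, Jensen's formula gives the count. This proves (1).

Take $T_1=(T+T_c)/2$. If $|W(z)-T|\le T-T_1$, lifting the segment from $W(z)$ to $T$ gives $\operatorname{dist}(z,Z_T)\le C|D(z)|$. Otherwise $|D(z)|\ge1-T_1/T$. Together with $|W|\le T(1+|D|)$, this proves (2).

Lifting real segments gives the analytic branches. Distinct branches never meet, because the roots are simple. As $T\to\infty$, the equation $W(z)=T$ forces $\operatorname{Re}z\ge\Lambda-C$. It can then be written
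$$\Phi(z):=\beta_2z+\log(1-1/U)=\beta_2\Lambda+i\pi\ell,$$
with $\ell$ odd, and $\ell$ is eventually constant by continuity. Expanding the logarithm gives (3.2). On a right half-plane we have $\operatorname{Re}\Phi'>0$, so $\Phi$ is injective there. Thus $\ell$ determines the branch. ∎

### A.2. Proof of Lemma 5.1

We exhibit countably many real-analytic functions on $(T_c,\infty)$, none identically zero, and take for $\mathcal E$ the union of their zero sets.

*Item (1).* Write $z_\ell$ for the branch with index $\ell$, and put $p_{\ell,n}=\sqrt{z_\ell+n^2}$ for $n\ge0$, using the principal square root. These functions are analytic in $T$, and they list the $p_j$ and $\bar p_j$ once each. It suffices to show that no nontrivial finite rational combination of them vanishes identically.

Let the combination be $\sum_\iota b_\iota p_{\ell_\iota,n_\iota}$. The numbers $e_\iota=n_\iota^2+i\pi\ell_\iota/\beta_2$ are distinct. By (3.2), for large $T$ the combination equals
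$$\sum_\iota b_\iota\sqrt{\Lambda+e_\iota}+O(e^{-\beta_0\Lambda})=\sum_{k\ge0}\binom{1/2}{k}\Lambda^{1/2-k}\sum_\iota b_\iota e_\iota^k+O(e^{-\beta_0\Lambda}).$$
By the Vandermonde determinant, some coefficient of this convergent series is nonzero. The first nonzero term dominates for large $T$.

*Item (2).* Fix $\ell>0$, $n\geq0$ and an admissible $r$, and write $p_{\ell,n}=\gamma+iq$. Let $S$ be $S_1$ or $S_2$. Its denominators are analytic in $T$, and so is $S$ multiplied by their product. It suffices to show that the denominators and $S$ are nonzero for large $T$.

Put $k=r-2\nu$. Since $2\gamma q=\operatorname{Im}z_\ell$, the arguments of $D$ are
$$\zeta_k=A-Bk^2+irk\operatorname{Im}z_\ell .$$
Here $(A,B)=(r^2\gamma^2,\,q^2+n^2)$ for $S_1$, and $(A,B)=(r^2\gamma^2-r^2n^2,\,q^2)$ for $S_2$. By (3.2), $\gamma^2=\Lambda+O(1)$ and $q$ is of exact order $\Lambda^{-1/2}$. Hence $C^{-1}\Lambda^{-1}\le B\le C$ and $\zeta_k=r^2\Lambda+O(1)$. Since $r\ge2$,
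$$D(\zeta_k)=e^{\beta_2(\zeta_k-\Lambda)}\Big(1-\kappa^{-1}e^{-\beta_0\zeta_k}+e^{-\beta_2(\zeta_k-\Lambda)}\Big)=e^{\beta_2(\zeta_k-\Lambda)}\big(1+O(e^{-3\beta_0\Lambda})\big).$$
In particular, the denominators are nonzero for large $T$.

Write $\beta_2\operatorname{Im}z_\ell=\pi\ell+\eta$. By (3.2),
$$\eta=-\kappa^{-1}e^{-\beta_0\Lambda}\sin(\pi\ell\beta_0/\beta_2)+O(e^{-2\beta_0\Lambda}).$$
As $e^{-irk\pi\ell}=(-1)^r$, we obtain
$$(-1)^re^{\beta_2(A-\Lambda)}S=M_0-ir\eta M_1+O(e^{-2\beta_0\Lambda}),\qquad M_d=\sum_{\nu=0}^r(-1)^\nu\binom r\nu k^de^{\beta_2Bk^2}.\tag{A.1}$$
Expanding the exponential gives
$$M_d=\sum_{l\ge0}\frac{(\beta_2B)^l}{l!}\,\Delta_{2l+d},$$
where $\Delta_l$ is the $l$-th derivative of $(2\sinh y)^r$ at $y=0$. These numbers are nonnegative, $\Delta_r>0$, and $\Delta_l=0$ when $l-r$ is odd.

If $r$ is even, then $M_0\ge C^{-1}\Lambda^{-r/2}$, which dominates the other terms of (A.1).

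If $r$ is odd, then $M_0=0$ and $M_1\ge C^{-1}\Lambda^{-(r-1)/2}$. Admissibility gives $\ell\beta_0/\beta_2=\ell(1-\sigma_1^2/\sigma_2^2)\notin\mathbb Z$, so $|\eta|\ge C^{-1}e^{-\beta_0\Lambda}$. The term $r\eta M_1$ therefore dominates the error.

In both cases $S\ne0$ for large $T$. ∎
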